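\documentclass[preprint,12pt,authoryear]{elsarticle}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Tb}{\mathbb{T}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\diff}{\,\mathrm{d}}
\DeclareMathOperator{\Op}{Op}
\DeclareMathOperator{\adj}{adj}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newdefinition{remark}{Remark}
\newdefinition{example}{Example}

\begin{document}

\begin{frontmatter}

\title{An Exact Criterion for Stable Mixing of Locally Stationary Linear Arrays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
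For locally stationary causal linear arrays whose innovations have finite variance and finite Fisher information, we determine when strong mixing holds and persists under small changes of the filter. For continuous coefficients with an invertible leading term and physical dependence summable against $R^j$, $R>1$, this is the case if and only if every path of root moduli of the time-varying transfer function that starts at $R$ has geometric mean greater than one. The array is then geometrically $\beta$-mixing, whereas a generic filter violating the condition has $\alpha(k)=1/4$ for all $k$. For smooth transfer functions with simple unit roots and multiplicative perturbations, the corresponding condition is that no root enters the unit disc. In both settings the stationary approximations are always uniformly $\beta$-mixing. Explicit examples show that a Gaussian ARMA$(1,1)$ filter with smooth coefficients need not generate a strongly mixing array, and that running through the same regimes in reverse order can destroy mixing.
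\end{abstract}

\end{frontmatter}

%% ====================
\section{Introduction} \label{sec:intro}
%% ====================

Limit theorems for time series rest on some quantification of serial dependence. Mixing coefficients \citep{rosenblatt1956} refer to the law of the process. The physical dependence measure \citep{wu2005} refers to a filter that generates the process from independent innovations, and it can change with the choice of that filter \citep{doukhan2026}. Both notions are in use for locally stationary arrays \citep{dahlhaus1997,zhou2009}, and one would like to read off from the filter whether the array is mixing.

Much is known for stationary linear processes. Discrete innovations may prevent mixing \citep{andrews1984}, while smooth innovations, invertibility and rapidly decaying coefficients imply it \citep{gorodetskii1977,withers1981,pham1985}. Invertibility is not essential here, because a polynomial factor of the transfer function preserves mixing wherever its roots lie. Accordingly, an arbitrary polynomial appears in the characterization of strongly mixing Gaussian sequences by \cite{helson1967}.

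For locally stationary arrays, mixing has been verified in ARCH, autoregressive and Markov models \citep{fryzlewicz2011,vogt2012,truquet2019}. \cite{heinrichs2026} proposed to derive it from physical dependence, under uniform bounds on the derivatives of the joint and conditional densities of the array. It is natural to expect that an array with smooth innovations and rapidly decaying physical dependence simply inherits mixing from its stationary approximations.

We show that this is false, and we identify the obstruction for linear filters. It lies in the motion of the roots. Consider $X_{i,n}=\eps_i-\theta(i/n)\eps_{i-1}$, where $|\theta|$ passes from below $1$ to above $1$. An innovation near the crossing can be reconstructed from earlier observations and again from later ones, both times with an exponentially small error. If the filter also has a faint tail, the difference of the two reconstructions can be dominated by that tail, and then it reveals the remote past. A crossing in the opposite direction has no such effect. Theorems \ref{thm:geometric} and \ref{thm:smooth} turn this observation into necessary and sufficient conditions for mixing that persists under perturbations of the filter.

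Several of our tools come from other fields. The approximate null vectors just described are the pseudomodes of \cite{trefethen2004}; see also \cite{dencker2004}. The condition in Theorem \ref{thm:smooth} is a discrete form of condition $(\Psi)$ of \cite{nirenberg1970} for local solvability of differential equations. We also use exponential weights, as in Carleman estimates and the theory of dichotomies \citep{coppel1978}, and steer between modes of equal growth by small perturbations, as in \cite{bochi2005}. We are not aware of earlier work connecting these ideas with mixing of triangular arrays.

%% ====================
\section{Main Results} \label{sec:main}
%% ====================

We work with the linear case of the framework of \cite{zhou2009}. Let $\Fc_i=(\eps_l)_{l\le i}$ and
\begin{equation*}
	X_{i,n}=G(i/n,\Fc_i),\qquad G(t,\Fc_i)=\sum_{j\ge0}a_j(t)\eps_{i-j},\qquad 1\le i\le n,
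\end{equation*}
with continuous coefficients $a_j:[0,1]\to\R^{d\times d}$. We write $|\cdot|$ for Euclidean and operator norms. Up to constant factors, the physical dependence measure of order $2$ is $\delta(j)=\sup_t|a_j(t)|$, which we take to be summable. The filter is identified with its transfer function
\begin{equation*}
	A(t,z)=\sum_{j\ge0}a_j(t)z^j .
\end{equation*}
The zeros of $\Delta(t,\cdot)=\det A(t,\cdot)$ are the \textit{roots at time $t$}, and $\Tb$ is the unit circle. The next assumption holds throughout.

\begin{assumption}\label{assump:noise}
	The $\eps_i$ are i.i.d.\ in $\R^d$ and centered, with identity covariance matrix. They have a weakly differentiable density $f_\eps$ with $I=\int|\nabla f_\eps|^2/f_\eps<\infty$.
\end{assumption}

For random vectors $U$ and $V$, let $\alpha(U,V)$ be the supremum of $|\mathbb{P}(E\cap F)-\mathbb{P}(E)\mathbb{P}(F)|$ over $E\in\sigma(U)$ and $F\in\sigma(V)$. Let $\beta(U,V)$ be the total variation distance between their joint law and the product of their laws. Put
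\begin{equation*}
	\alpha(k)=\sup_{n}\sup_{1\le j\le n-k}\alpha\big((X_{i,n})_{i\le j},(X_{i,n})_{i\ge j+k}\big),
\end{equation*}
and define $\beta(k)$ likewise. The array is \textit{strongly mixing} if $\alpha(k)\to0$, and \textit{$\beta$-mixing} if $\beta(k)\to0$. The coefficients of the stationary approximation $(G(t,\Fc_i))_{i\in\Z}$ are denoted by $\beta_t(k)$.

One always has $\alpha(k)\le\min\{1/4,\beta(k)\}$. We reach the extreme value through the following observation. Let $Y_n$ and $Y_n'$ be real functions of $U_n$ and $V_n$, respectively, and let $Y_n$ converge in law to a continuous distribution. Considering the events that they exceed a median of the limit gives
\begin{equation}\label{eq:quarter}
	\ex|Y_n-Y_n'|^2\to0\quad\Longrightarrow\quad\alpha(U_n,V_n)\to\tfrac14 .
\end{equation}
In the following two examples $d=1$, and the innovations may be Gaussian.

\begin{example}\label{ex:switch}
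	Let $g$ be smooth and nondecreasing, with $g=0$ on $(-\infty,\tfrac12]$ and $g(1)=1$. Put $b_j=e^{-\sqrt j}$ and
	\[
		X_{i,n}=\eps_i-g(i/n)\sum_{j\ge1}b_j\eps_{i-j}.
	\]
	Then $\alpha(k)=1/4$ for all $k$. To see this, set $c_n=1$ and $c_l=\sum_{l<i\le n}g(i/n)b_{i-l}c_i$ for $l<n$. With $m=\lfloor n/4\rfloor$,
	\[
		\sum_{i=m+1}^nc_iX_{i,n}=\eps_n-\sum_{l\le m}c_l\eps_l .
	\]
	Since $b_1+\dots+b_5>1$, the $c_l$ grow geometrically as $l$ decreases through $[(1-\eta)n,n]$, for some $\eta>0$. Hence $c_m\to\infty$. For $l\le m$, $c_l$ is a fixed nonnegative combination of the $b_{i-l}$ with $n/2<i\le n$. So $c_l$ increases in $l\le m$, the ratios $c_{l-1}/c_l$ tend to $1$ uniformly there, and $\sum_{l\le0}c_l^2=o(c_m^2)$. After normalization to unit variance, the right-hand side is therefore asymptotically normal and differs by $o(1)$ from the corresponding multiple of $-\sum_{l=1}^{m-k}c_lX_{l,n}$. Now \eqref{eq:quarter} applies. We will see that the array with $g(1-t)$ in place of $g(t)$ is $\beta$-mixing.
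\end{example}

Geometric decay does not remove the problem.

\begin{example}\label{ex:arma}
	There are $\theta,\phi\in C^\infty[0,1]$ with $|\phi|\le\frac12$ such that the array with $A(t,z)=(1-\theta(t)z)/(1-\phi(t)z)$ has $\alpha(k)=1/4$ for all $k$.

	On $(\frac12,1]$, let $\phi=0$ and $\theta(t)=\exp(4-(t-\frac12)^{-1/2})$. For $n=2m+1$, solving backwards expresses $\eps_m$ as a linear combination of $X_{m+1,n},\dots,X_{n,n}$, up to the error $\eps_n/\prod_{i>m}\theta(i/n)=O(e^{-n/2})$.

	Fix $k\ge2$ and distinct nonzero reals $x_1,\dots,x_k$. Put $w_p=\prod_{l\ne p}(x_p-x_l)^{-1}$, $s_0=1$ and $s_p=\sum_{l\le p}w_lx_l^{p-k}$. Taking $x_1$ small makes $s_1,\dots,s_{k-1}$ nonzero. Let $\eta=e^{-\sqrt n}$. For $1\le p\le k$, prescribe the values $\phi=\eta x_p$ and $\theta=\phi+\eta w_px_p^{p-k}/s_{p-1}$ at time $(m-p+1)/n$. By induction, the variables $U_0=\eps_m$ and $U_p=U_{p-1}-\eta^{p-1}s_{p-1}X_{m-p+1,n}$ satisfy
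	\[
		U_p=\eta^p\sum_{l\le p}w_lx_l^{p-k}\sum_{j\ge0}(\eta x_l)^j\eps_{m-p-j},\qquad 1\le p\le k.
	\]
	The sum $\sum_{l\le k} w_lx_l^j$ equals $0$ for $0\le j<k-1$ and $1$ for $j=k-1$. Hence $\eta^{1-2k}U_k=\eps_{m-2k+1}+O(\eta)$. Thus $\eps_{m-2k+1}$ is recovered from $(X_{i,n})_{i\ge m-k+1}$, with an $L^2$-error that vanishes as $n\to\infty$.

	Realize the prescribed values by smooth bumps of half-width $1/(4n)$. Choose $n=n_k$ so large that the error and the $C^k$-norms of the bumps are at most $2^{-k}$, and that $2k/n_k<1/(4n_{k-1})$. On $[0,\frac12]$, let $\theta$ and $\phi$ be the sums of the bumps over all $k$. The times $i/n_k$ with $i\ge m-2k+1$ meet no bump of another stage. In particular $X_{m-2k+1,n_k}=\eps_{m-2k+1}$. The claim follows from \eqref{eq:quarter}, since $\alpha(k)$ is nonincreasing.
\end{example}

We first treat filters with geometric decay. Fix $R>1$.

\begin{assumption}\label{assump:geometric}
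	The norm $\|A\|_R=\sum_j\delta(j)R^j$ is finite, and $a_0(t)$ is invertible for all $t\in[0,1]$.
\end{assumption}

These filters form an open subset $\Ac_R$ of a Banach space. A \textit{root path} is a continuous function $r:[s,u]\to(0,R]$, where $0\le s<u\le1$, such that $r(s)=R$ and $r(t)$ is the modulus of a root at time $t$ whenever $r(t)<R$. It may pass from one root to another when their moduli meet. The decisive condition is
\begin{equation}\label{eq:criterion}
	\int_s^u\log r(t)\diff t>0\qquad\text{for every root path }r:[s,u]\to(0,R].
\end{equation}

\begin{theorem}\label{thm:geometric}
	Let Assumptions \ref{assump:noise} and \ref{assump:geometric} hold. Then $\sup_t\beta_t(k)=O(R^{-k})$. Moreover:
	\begin{enumerate}
		\item[(i)] If $A$ satisfies \eqref{eq:criterion}, there is a constant $C$ such that $\beta(k)\le CR^{-k}$ for all $k$ and all filters in a neighborhood of $A$.
		\item[(ii)] The set $\Nc_R$ of filters violating \eqref{eq:criterion} is closed in $\Ac_R$. All filters in a dense $G_\delta$ subset of $\Nc_R$ have $\alpha(k)=1/4$ for every $k$.
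	\end{enumerate}
	In particular, all filters near $A$ generate strongly mixing arrays if and only if \eqref{eq:criterion} holds.
\end{theorem}

No smoothness in $t$ is required, and the roots may have any multiplicity. For $A(t,z)=1-\theta tz$ with $\theta\ge1$, condition \eqref{eq:criterion} reads
\[
	\log\theta+\frac{1+\log R}{\theta R}<1 .
\]
The critical value of $\theta$ is about $1.6$ for $R=2$. It tends to $e$ as $R\to\infty$ and to $1$ as $R\downarrow1$. Above it, $A$ is an interior point of $\Nc_R$, by Rouch\'e's theorem.

The limit $R\downarrow1$ suggests that without geometric decay, any inward crossing of $\Tb$ is an obstruction. The second theorem confirms this, even for smooth perturbations that leave the roots near $\Tb$ unchanged. Call a filter \textit{smooth} if $A$ is $C^\infty$ on $[0,1]\times\{|z|\le1\}$. Equivalently, every derivative of $a_j$ decays uniformly faster than any power of $j$.

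\begin{assumption}\label{assump:smooth}
	The filter $A$ is smooth, and $\partial_z\Delta\ne0$ at all zeros of $\Delta$ in $[0,1]\times\Tb$.
\end{assumption}

Fix a $C^\infty$ extension $\tilde\Delta$ of $\Delta$ to $[0,1]\times\Cx$. We say that \textit{a root enters the unit disc} if there is a continuous $\zeta:[s,u]\to\Cx$ with $\tilde\Delta(t,\zeta(t))=0$ and $|\zeta(s)|>1>|\zeta(u)|$. By Proposition \ref{prop:dichotomy} below, this does not depend on the extension. Let $\Bc$ be the set of smooth filters $B$ with $\det B\ne0$ on $[0,1]\times\Tb$, equipped with the $C^\infty$ topology.

\begin{theorem}\label{thm:smooth}
	Let Assumptions \ref{assump:noise} and \ref{assump:smooth} hold. Then $\sup_t\beta_t(k)\le C\sum_{j\ge k}j^4\delta(j)$ for a constant $C$. Moreover:
	\begin{enumerate}
		\item[(i)] If no root enters the unit disc, then $\beta(k)\le C\sum_{j\ge k}j^4\delta(j)$, and $AB$ generates a $\beta$-mixing array for every $B\in\Bc$.
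		\item[(ii)] If a root enters the unit disc, then for all $B$ in a dense $G_\delta$ subset of $\Bc$, the array generated by $AB$ has $\alpha(k)=1/4$ for every $k$.
	\end{enumerate}
\end{theorem}

Consider Example \ref{ex:switch} in reverse order, that is, $A(t,z)=1-g(1-t)b(z)$ with $b(z)=\sum_{j\ge1}b_jz^j$. Since $(b_j)$ is completely monotone, $b$ is a positive mixture of the functions $xz/(1-xz)$, $0<x<1$. So the only possible unit root is $z=1$. It is simple and occurs when $g(1-t)b(1)=1$. A root in the open disc at time $u$ forces $g(1-t)b(1)>1$ for all $t\le u$. Hence no root enters, and the reversed array is $\beta$-mixing.

\begin{remark}
	The restriction to generic filters in both parts (ii) cannot be dropped, since moving averages of finite order are always mixing. The theorems decide whether mixing is stable. They do not classify each individual filter that violates the criteria.

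	For Gaussian innovations, the density assumption of \cite{heinrichs2026} bounds from below the conditional variance of $X_{i,n}$, $i\ge2$, given the rest of its row. By Proposition \ref{prop:dichotomy}, it fails whenever a root enters the unit disc. No result of that paper is used here. We note that the last display in the proof of its Proposition~2 has the weights $w_m$ where the preceding computation gives $1/w_m$.
\end{remark}

%% ====================
\section{Auxiliary Results} \label{sec:aux}
%% ====================

Let $\|\cdot\|$ be the norm of $\ell^2(\Z;\Cx^d)$, and let $(Sc)_l=c_{l+1}$. For $F(t,z)=\sum_jf_j(t)z^j$, define
\begin{equation*}
	(\Op(F)c)_l=\sum_jf_j\big(\tfrac{l+j}{n}\big)c_{l+j},\qquad T_n=\Op(A^\top).
\end{equation*}
If $c$ is real and supported in $[1,n]$, then $\sum_ic_i^\top X_{i,n}=\sum_l(T_nc)_l^\top\eps_l$, and this variable has variance $\|T_nc\|^2$. Constants $C$ may change from line to line, but they never depend on $n$ or $c$.

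Following \cite{gorodetskii1977} and \cite{pham1985}, we regard the influence of the past as a translation of the later innovations. As in \cite{shepp1965}, finite Fisher information allows us to measure the translation in $\ell^2$.

\begin{proposition}[Reduction to linear forms]\label{prop:beta}
	Fix $n$. Suppose that $|(T_nc)_{m-h}|\le\tau(h)\|T_nc\|$ for all $1\le m\le n$, $h\ge1$ and $c$ supported in $[m,n]$. Then
	\[
		\beta\big((X_{i,n})_{i\le m-k},(X_{i,n})_{i\ge m}\big)^2\le C\sum_{h\ge k}\tau(h)^2,
	\]
	where $C$ depends only on $d$ and $I$.
\end{proposition}

\begin{proof}
	Split sequences as $e=e^-+e^+$, according to $l\le m-k$ or $m-k<l\le n$. Let $E$ be the space of all $T_nc$ with $c$ real and supported in $[m,n]$. The map $e\mapsto e^-$ on $E$ has a Hilbert--Schmidt norm $\eta$ with $\eta^2\le d\sum_{h\ge k}\tau(h)^2$. We may assume $\eta\le1/2$. Then $e^-=Ke^+$ on $E$, for a linear map $K$ of Hilbert--Schmidt norm at most $2\eta$. Hence $(X_{i,n})_{i\ge m}$ is a function of $\eps^++K^*\eps^-$, while $(X_{i,n})_{i\le m-k}$ is a function of $\eps^-$.

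	The scores $(\nabla f_\eps/f_\eps)(\eps_l)$ are independent and centered. So the derivative of the density of $\eps^+$ in a direction $v$ has $L^1$-norm at most $\sqrt I|v|$. The laws of $\eps^+$ and $\eps^++v$ are therefore within $\sqrt I|v|/2$ in total variation. Conditioning on $\eps^-$ and using the triangle inequality, we get
	\[
		\beta(\eps^-,\eps^++K^*\eps^-)\le\sqrt I\,\ex|K^*\eps^-|\le2\sqrt I\,\eta. \qedhere
	\]
\end{proof}

\subsection{Filters with geometric decay}

Let $A\in\Ac_R$, and let $J\subset[0,1]$ be a compact interval. A \textit{radius function} on $J$ is a right-continuous $\varrho:\R\to(0,R]$ with two properties. It has finitely many discontinuities, all of them downward jumps. For $t\in J$, no root at time $t$ has modulus $\varrho(t)$ or $\varrho(t-)$. Its \textit{weight} is a positive sequence $W$ with $W_l/W_{l+1}=\varrho(l/n)$, acting by multiplication. Note that $W_{i-j}/W_i\le R^j$ for $j\ge0$.

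\begin{proposition}[Weighted estimate]\label{prop:weighted}
	For all large $n$ and all $c$ supported in $\{i\ge1:i/n\in J\}$,
	\[
		\|Wc\|\le C\|WT_nc\|.
	\]
	This holds uniformly, with the same weight, for all filters in a neighborhood of $A$.
\end{proposition}

\begin{proof}
	Fix $t_0\in J$. Put $l_0=\lceil nt_0\rceil$, $W^-_l=\varrho(t_0-)^{l_0-l}$ and $W^+_l=\varrho(t_0)^{l_0-l}$. Let $T^0=A(t_0,S)^\top$. Conjugation by $W^\pm$ multiplies $S$ by the corresponding radius, so Parseval's identity gives $\|W^\pm c\|\le C\|W^\pm T^0c\|$. Hence $W^0=\max\{W^-,W^+\}$ satisfies $\|W^0c\|\le2C\|W^0T^0c\|$. Because $\varrho(t_0-)\ge\varrho(t_0)$, the ratio $W^0_l/W^0_{l+1}$ equals $\varrho(t_0-)$ for $l<l_0$ and $\varrho(t_0)$ for $l\ge l_0$.

	Let $\hat T=WT_nW^{-1}$. On sequences supported in $|i/n-t_0|\le\eta$, the norm of $\hat T-W^0T^0(W^0)^{-1}$ is at most
	\[
		\sum_{j\ge0}\ \sup_{|i/n-t_0|\le\eta}\Big|a_j(i/n)\frac{W_{i-j}}{W_i}-a_j(t_0)\frac{W^0_{i-j}}{W^0_i}\Big|.
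	\]
	The terms are bounded by $2\delta(j)R^j$, so the sum tends to $0$ as $n\to\infty$ and $\eta\to0$. Thus $\|v\|\le C\|\hat Tv\|$ for such sequences, if $\eta=\eta(t_0)$ is small and $n$ is large.

	Take a finite Lipschitz partition of unity $(\psi_p)$ on $J$ subordinate to these neighborhoods. The commutator of $\hat T$ and $\psi_p(\cdot/n)$ has norm at most $C\sum_j\delta(j)R^j\min\{1,j/n\}=o(1)$. Summing the local estimates for $\psi_p(\cdot/n)Wc$ proves the inequality. Finally, replacing $A$ by $A'$ changes $\hat T$ by at most $\|A'-A\|_R$.
\end{proof}

Order the roots in $|z|<R$ by modulus, counting multiplicity. Let $\mu_p(t)$ be the modulus of the $p$-th root, or $R$ if there are fewer than $p$, and set $\mu_0=0$. We have $\mu_1>0$, and each $\mu_p$ is continuous by Rouch\'e's theorem. By Dini's theorem, $\mu_p\uparrow R$ uniformly.

\begin{proposition}[Choice of the weight]\label{prop:radius}
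	Let \eqref{eq:criterion} hold. Every $s\in[0,1]$ has a relative neighborhood $[s_1,s_2]$ and a radius function on $[s_1,1]$ whose weight satisfies $W_l\le W_m$ whenever $m/n\in[s_1,s_2]$, $m\le l\le n$ and $n$ is large.
\end{proposition}

\begin{proof}
	For $s=1$, take a constant radius in $(1,R)$ that is not the modulus of a root at time $1$. Let $s<1$.

	For $p\ge1$, define a continuous function $\lambda_p$ on $[s,1]$ as follows. Put $u_0=s$, and let $p_0$ be the smallest index with $\mu_{p_0}(s)=\mu_p(s)$. From time $u_i$ on, follow $\mu_{p_i}$ until the first time $u_{i+1}$ at which it meets $\mu_{p_i-1}$. Then let $p_{i+1}<p_i$ be the smallest index with the same value at $u_{i+1}$. This reaches time $1$ after finitely many steps.

	If $\mu_N\ge R-\eta$ everywhere, the oscillation of $\lambda_p$ on an interval is at most $\eta$ plus the sum of the oscillations of $\mu_1,\dots,\mu_N$. So the $\lambda_p$ are equicontinuous. A subsequence converges uniformly, and its limit $\lambda$ is a root path. By \eqref{eq:criterion}, there are $\eta,\kappa>0$ such that
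	\begin{equation}\label{eq:margin}
		\log\lambda>\kappa\ \text{ on }[s,s+\eta],\qquad\int_s^u\log\lambda\diff t>\kappa\ \text{ for }u\in[s+\eta,1].
	\end{equation}
	Fix $p$ such that $\lambda_p$ also satisfies \eqref{eq:margin}.

	Move each switching time $u_i$, $i\ge1$, slightly to the left. Then $\mu_{p_i-1}<\mu_{p_i}$ on the closure of the $i$-th interval. On that interval set $\varrho=\mu_{p_i}-\eta'$, with $\eta'>0$ smaller than all these gaps, and extend $\varrho$ by constants outside $[s,1]$. Its jumps are downward because the $p_i$ decrease. If the shifts and $\eta'$ are small, $\varrho$ satisfies \eqref{eq:margin}. It remains a radius function slightly to the left of $s$. Comparing Riemann sums with integrals gives $\sum_{i=m}^{l-1}\log\varrho(i/n)\ge0$ for $m/n$ near $s$ and large $n$.
\end{proof}

When the criterion fails, a small change of one row produces a linear form with very large coefficients and bounded variance.

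\begin{proposition}[An almost exact linear relation]\label{prop:relation}
	Let $R<R_1<R_2$ and $\delta(j)=O(R_2^{-j})$. Let $0<s<u\le1$, and let $r:[s,u]\to(0,R_1]$ be continuous. Suppose that each $r(t)$ is the modulus of a root at time $t$, that $r(s)=R_1$, and that $\int_s^u\log r\diff t<0$. Fix $\gamma>0$ and put $m=\lceil ns\rceil$.

	For all large $n$, there are real matrices $\tilde a_{j,i}$ and real vectors $c_i$, $m\le i<nu$, and an index $i_0$ in this range, such that
	\begin{gather*}
		\sum_jR^j\max_i|\tilde a_{j,i}-a_j(i/n)|\le6R^3\gamma,\\
		\ex\Big|\sum_ic_i^\top\sum_j\tilde a_{j,i}\eps_{i-j}\Big|^2\le C,\qquad R^{m-i_0}|c_{i_0}|\to\infty .
	\end{gather*}
\end{proposition}

\begin{proof}
	\emph{Modes.} A \textit{mode at $t$} is a nonzero real sequence $x_l=\operatorname{Re}(\zeta^lv)$, $l\in\Z$, with $|\zeta|=r(t)$ and $A(t,\zeta)^\top v=0$. Write $[x]_l=\max_{0\le j\le3}|x_{l+j}|$. A linear combination $w$ of two modes at $t$ solves $\sum_ja_j(t)^\top w_{l+j}=0$. It also satisfies a scalar recurrence of order four whose characteristic roots have modulus at most $R_1$. By Newton interpolation, $|w_{l+j}|\le C(1+j)^3R_1^j[w]_l$ for $j\ge0$, where $C$ depends only on $R_1$. We can therefore fix $q\ge3$ such that $\sum_{j>q}\delta(j)R^j\le\gamma$ and
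	\begin{equation}\label{eq:mode}
		\Big|\sum_{j\le q}a_j(t)^\top w_{l+j}\Big|\le\frac\gamma2[w]_l\qquad\text{for all such }t,w\text{ and all }l.
	\end{equation}
	Call a block $(c_l,\dots,c_{l+q})$ \textit{admissible at $t$} if $|\sum_{j\le q}a_j(t)^\top c_{l+j}|<\gamma[c]_l$. This condition is open and invariant under scaling.

	\emph{Changing the mode.} Let $x,y$ be modes at $t$, and write $r=r(t)$. On the real span of their shifts, the Ces\`aro mean of $r^{-2l}w_l^\top w'_l$ is an inner product for which $S/r$ is an isometry. Denote its norm by $\|\cdot\|_*$. The span is finite dimensional, so $[w]_l\asymp r^l\|w\|_*$.

	For large $N$, let $y'_l=\pm r^Ny_{l-N}$, with the sign chosen so that $x$ and $y'$ have nonnegative inner product. Every convex combination of $x$ and $y'$ then has norm at least $\min\{\|x\|_*,\|y\|_*\}/\sqrt2$. Put
	\[
		c_l=(1-\chi_l)x_l+\chi_ly'_l,\qquad 0\le l<N,
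	\]
	where $\chi_l$ increases in steps $O(1/N)$, vanishes for $l\le q$ and equals $1$ for $l\ge N-q-1$. Each block differs by $O(r^l/N)$ from a block of a convex combination. By \eqref{eq:mode}, all blocks are admissible at $t$ if $N$ is large. Moreover $[c]_l\asymp r^l$, uniformly in $N$.

	\emph{Changing the time.} Call two times \textit{linked} if they have modes $x$ and $y$ with the following property. Whichever of the two is used for $l<0$, the other being used for $l\ge0$, all blocks across the junction are admissible at one of the two times.

	Every $t_0$ is linked to all nearby times. Indeed, let $t\to t_0$ along any sequence, and choose modes at $t$ with $|v|=1$ and $|\operatorname{Re}v|\ge1/2$. A subsequence converges pointwise to a mode at $t_0$. The finitely many blocks across the junction converge to blocks of that mode, so they are eventually admissible.

	By compactness (Cousin's lemma), there are arbitrarily fine partitions $s=t_1<\dots<t_P=u$ in which consecutive times are linked. Choose one with $\sum_p(t_{p+1}-t_p)\log r(t_p)<0$, and with mesh $\eta$ so small that
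	\[
		\sum_{j\le q}R^j\sup_{|t-t'|\le3\eta}|a_j(t)-a_j(t')|\le\gamma.
	\]

	\emph{The relation.} On each index range $[nt_p,nt_{p+1})$, pass from the incoming mode at $t_p$ to the mode that links $t_p$ with $t_{p+1}$. Then continue with the same multiple of the linked mode. Start with any fixed mode at $s$. For large $n$, this gives a sequence $c$ on $[m,nu)$ in which the block at $l$ is admissible at some time $t(l)$ within $2\eta$ of $l/n$. Its first $q$ entries are bounded. So are its last $q$ entries, because the Riemann sum is negative. Near the end of the first range there is an $i_0$ with $|c_{i_0}|\ge R_1^{i_0-m}/C$ and $i_0-m\to\infty$.

	For each block, put $\tilde a_{j,l+j}=a_j(t(l))$ for $j\le q$. Take a lag $j\le3$ that attains $[c]_l$, and add to its matrix a rank-one matrix of norm less than $\gamma$, so that $\sum_{j\le q}\tilde a_{j,l+j}^\top c_{l+j}=0$. Distinct blocks concern distinct matrices. Set $\tilde a_{j,i}=0$ for $j>q$, and $\tilde a_{j,i}=a_j(i/n)$ in all remaining cases. The total change is at most $(2+4R^3)\gamma$. In the linear form, only $q$ innovations at either end remain, and their coefficients are bounded.
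\end{proof}

\subsection{Smooth filters}

Let Assumption \ref{assump:smooth} hold. A \textit{symbol} is a scalar or matrix valued $C^\infty$ function on $[0,1]\times\Tb$. Symbols and smooth functions of $t$ are extended to $t\in\R$ so as to be bounded with bounded derivatives. If $c$ is supported in $[1,n]$, then $\Op(F)c$ does not depend on the extension. Remainders $O(n^{-M})$ refer to the operator norm on such sequences. From $f(\cdot/n)S^j=S^jf((\cdot-j)/n)$ and Taylor's formula, we obtain
\begin{equation}\label{eq:calculus}
	\Op(F)\Op(H)=\sum_{p<M}\frac{(-1)^p}{p!\,n^p}\Op\big(\partial_t^pF\cdot(z\partial_z)^pH\big)+O(n^{-M}).
\end{equation}

We also need division with remainder, for which we recall the argument of \cite{nirenberg1971}. By Borel's lemma, a symbol $F$ has a smooth extension $\tilde F$ to $[0,1]\times\Cx$ such that $\bar\partial\tilde F$ vanishes to infinite order on $[0,1]\times\Tb$. For $z\in\Tb$, $w\ne z$ and $z_x=w+x(z-w)$,
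\begin{equation}\label{eq:division}
	\frac{\tilde F(t,z)-\tilde F(t,w)}{z-w}=\int_0^1\partial\tilde F(t,z_x)\diff x+\frac{\bar z-\bar w}{z-w}\int_0^1\bar\partial\tilde F(t,z_x)\diff x .
\end{equation}
The last integral vanishes to infinite order at $w=z$, so the quotient extends smoothly. Hence $(F-\tilde F(t,\zeta(t)))/(z-\zeta(t))$ is a symbol for every smooth $\zeta$. Since $\Delta$ is holomorphic in the disc, $\tilde\Delta$ is an extension of this kind.

\begin{proposition}[Factorization]\label{prop:factor}
	There are smooth functions $\zeta_1,\dots,\zeta_\nu:[0,1]\to\Cx\setminus\{0\}$, $\nu\ge0$, with the following properties.
	\begin{enumerate}
		\item[(i)] The compact sets $Z_p=\{(t,\zeta_p(t)):|\zeta_p(t)|=1\}$ partition the zero set $Z$ of $\Delta$ in $[0,1]\times\Tb$. With $P=\prod_p(z-\zeta_p(t))$, the quotient $\Delta/P$ is a symbol without zeros.
		\item[(ii)] A root enters the unit disc if and only if $|\zeta_p(s)|>1>|\zeta_p(u)|$ for some $p$ and $s<u$.
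		\item[(iii)] Let $D_n$ be $\Op(\adj A^\top)T_n$ or $T_n\Op(\adj A^\top)$, and fix $p$ and $M$. Put $Q_0=\Delta/(z-\zeta_p)$. There are symbols $Q_j$ and smooth matrix functions $\gamma_j(t)$, $1\le j<M$, such that
		\[
			D_n=\Op\Big(\sum_{0\le j<M}n^{-j}Q_j\Big)L+O(n^{-M}),
		\]
		where $L=S-\Gamma_n(\cdot/n)$ and $\Gamma_n=\zeta_p+\sum_{1\le j<M}n^{-j}\gamma_j$.
	\end{enumerate}
\end{proposition}

\begin{proof}
	In a thin open annulus around $\Tb$, the real Jacobian of $\tilde\Delta$ with respect to $z$ is nonzero at all zeros. By the implicit function theorem, these zeros form disjoint maximal smooth graphs over relatively open intervals of $[0,1]$. Finitely many graphs meet $Z$, each in a compact set. For each of them, take a smooth nondecreasing map from $[0,1]$ into its interval that is the identity near the convex hull of the times at which the graph meets $Z$. Composition with this map defines $\zeta_p$. Part (i) follows from \eqref{eq:division}.

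	The condition in (ii) clearly gives an entering root. Conversely, let $\zeta$ be an entering root on $[s,u]$. Put $u'=\inf\{t:|\zeta(t)|<1\}$ and $s'=\sup\{t<u':|\zeta(t)|>1\}$. Then $|\zeta|=1$ on $[s',u']$. So $\zeta$ equals a single $\zeta_p$ on a neighborhood of $[s',u']$, which proves (ii).

	For (iii), use induction on $M$. The case $M=1$ follows from \eqref{eq:calculus}. At stage $M$, the same formula shows that the remainder is $n^{-M}\Op(F)+O(n^{-M-1})$ for a symbol $F$. It suffices to solve $F=Q_M(z-\zeta_p)-Q_0\gamma_M$. Take a symbol that equals $F/Q_0$ near $Z_p$, and let $-\gamma_M$ be its remainder on division by $z-\zeta_p$. Then $Q_M=(F+Q_0\gamma_M)/(z-\zeta_p)$ is smooth near $Z_p$, and elsewhere the denominator does not vanish.
\end{proof}

The construction in part (ii) of the next proposition is the standard one for pseudomodes \citep{trefethen2004,dencker2004}.

\begin{proposition}[Dichotomy for the variance]\label{prop:dichotomy}
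	\leavevmode
	\begin{enumerate}
		\item[(i)] If no root enters the unit disc, then $\|c\|\le Cn\|T_nc\|$ for all large $n$ and all $c$ supported in $[1,n]$.
		\item[(ii)] If a root enters, there are $0<s<t_0<1$ and $e\in\R^d\setminus\{0\}$ with the following property. For every $M$, there are real sequences $c=c^{(n)}$, supported in $[ns/2,n]$, with $\|T_nc\|=O(n^{1/2-M})$ and $c_{\lfloor nt_0\rfloor}\to e$.
	\end{enumerate}
\end{proposition}

\begin{proof}
	(i) Let $D_n=\Op(\adj A^\top)T_n$. By \eqref{eq:calculus}, every symbol $F$ that is a smooth multiple of $\Delta$ satisfies
	\begin{equation}\label{eq:multiple}
		\|\Op(F)c\|\le C\|T_nc\|+Cn^{-1}\|c\|.
	\end{equation}
	Choose scalar symbols $\chi_p$ equal to $1$ near $Z_p$ and to $0$ near $Z\setminus Z_p$. Put $\chi_0=1-\sum_{p\ge1}\chi_p$, which is a multiple of $\Delta$.

	Fix $p\ge1$ and apply Proposition \ref{prop:factor}(iii) with $M=2$. By \eqref{eq:calculus},
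	\[
		\Op(\chi_p/Q_0)D_n-L\Op(\chi_p)=n^{-1}\Op\big(H_1(z-\zeta_p)+H_2\big)+O(n^{-2}).
	\]
	Here $H_1$ is supported in the support of $\chi_p$, where $Q_0\ne0$. Each term of $H_2$ contains a derivative of $\chi_p$ and so vanishes near $Z$. The symbol on the right is thus a multiple of $\Delta$. By \eqref{eq:multiple}, $y=\Op(\chi_p)c$ satisfies
	\[
		\|Ly\|\le C\|T_nc\|+Cn^{-2}\|c\|.
	\]

	Since no root enters, there is a $t^*\in[0,1]$ with $|\zeta_p|\le1$ on $[0,t^*)$ and $|\zeta_p|\ge1$ on $(t^*,1]$. Put $l_-=-\lceil\sqrt n\rceil$ and $l_+=n+\lceil\sqrt n\rceil$. The Fourier coefficients of $\chi_p$ decay rapidly, so $|y_{l_\pm}|\le Cn^{-2}\|c\|$. Solve the recursion $y_{i+1}=\Gamma_n(i/n)y_i+(Ly)_i$ forwards from $l_-$ if $1\le l\le nt^*$, and backwards from $l_+$ if $nt^*<l\le n$. The factors $\Gamma_n^{\pm1}$ that occur have norm at most $1+C/n$ for indices in $[0,n]$, and at most $1+C/\sqrt n$ for the others. Their products are therefore bounded, and
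	\[
		|y_l|\le Cn^{-2}\|c\|+C\sqrt n\|Ly\|,\qquad1\le l\le n.
	\]
	So the restriction of $y$ to $[1,n]$ has norm at most $Cn\|T_nc\|+Cn^{-1}\|c\|$. As $c=\sum_{p\ge0}\Op(\chi_p)c$, the claim follows for large $n$.

	(ii) Choose $0<s<u<1$ with $|\zeta_p(s)|>1>|\zeta_p(u)|$. The function $\Phi(t)=\int_s^t\log|\zeta_p|$ attains its maximum over $[s,u]$ at an interior point $t_0$, and it is strictly smaller at both ends. Thus $z_0=\zeta_p(t_0)$ is a simple unit root. By Jacobi's formula $\adj A(t_0,z_0)\ne0$, so there is a $v$ with $e=\operatorname{Re}(\adj A(t_0,z_0)^\top v)\ne0$.

	Apply Proposition \ref{prop:factor}(iii) to $D_n=T_n\Op(\adj A^\top)$. Let $i_0=\lfloor nt_0\rfloor$. Let $w$ solve $w_{i+1}=\Gamma_n(i/n)w_i$ on $[ns,nu]$ with $w_{i_0}=v$, and let $w$ vanish elsewhere. Then $|w_i|\le C\exp(n\Phi(i/n)-n\Phi(t_0))$. Hence $\|w\|\le C\sqrt n$, and $\|Lw\|$ is exponentially small. It follows that $c'=\Op(\adj A^\top)w$ satisfies $\|T_nc'\|=O(n^{1/2-M})$. The part of $c'$ outside $[ns/2,n]$ has norm $O(n^{-M})$. By dominated convergence, $c'_{i_0}\to\adj A(t_0,z_0)^\top v$. Since $T_n$ is real, the restriction of $\operatorname{Re}c'$ to $[ns/2,n]$ has the required properties.
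\end{proof}

%% ====================
\section{Proof of Theorem \ref{thm:geometric}} \label{sec:proof1}
%% ====================

\emph{Part (i).} Cover $[0,1]$ by finitely many neighborhoods from Proposition \ref{prop:radius}. Let $n$ be large and $c$ supported in $[m,n]$. Take the weight of a neighborhood containing $m/n$, normalized by $W_m=1$. Then $W_l\le1$ for $m\le l\le n$, and $W_l\le R^{m-l}$ for $l<m$. The entry $(T_nc)_l$ vanishes for $l>n$, and for $l<m-N$ it involves only lags $j>N$. Proposition \ref{prop:weighted} gives
\[
	\|Wc\|\le CR^N\|T_nc\|+C\sum_{j>N}\delta(j)R^j\,\|Wc\|.
\]
For a large fixed $N$, the last term can be absorbed. Since $|c_i|\le R^{i-m}\|Wc\|$, we obtain
\[
	|(T_nc)_{m-h}|\le\sum_{j\ge h}\delta(j)R^{j-h}\|Wc\|\le CR^{-h}\|T_nc\|.
\]
All of this holds uniformly near $A$. Proposition \ref{prop:beta} yields $\beta(k)\le CR^{-k}$, because the finitely many remaining rows matter only for bounded $k$.

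\emph{Stationary approximations.} A filter that does not depend on time has only constant root paths, so it satisfies \eqref{eq:criterion}. The filters $A(t,\cdot)$, $t\in[0,1]$, form a compact subset of $\Ac_R$. Part (i) thus gives $\sup_t\beta_t(k)=O(R^{-k})$.

\emph{Part (ii).} We first show that for every $k$, the filters in $\Nc_R$ with $\alpha(k)>1/4-1/k$ are dense in $\Nc_R$.

Let $A$ have a root path $r$ with nonpositive integral. A small nondecreasing change of time compresses an initial piece on which $r>1$, and it makes the integral negative. Next replace $A(t,z)$ by $A(t,\lambda z)$ and $r$ by $r/\lambda$, with $\lambda<1$ so close to $1$ that the integral stays negative. Both changes are arbitrarily small in $\Ac_R$. Put $R_2=R/\lambda$ and fix $R_1\in(R,R_2)$. The integral of $\log r$ over some component of $\{r<R_1\}$ is negative. On the closure $[s,u]$ of this component, the hypotheses of Proposition \ref{prop:relation} hold.

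Apply that proposition with a small $\gamma$. Let $Y_n$ be the first coordinate of $X_{m-k,n}$. It converges in law to a nonzero linear form in the innovations, which has a density. Modify the $\tilde a_{j,i_0}$ once more, by adding
\[
	\kappa\frac{c_{i_0}}{|c_{i_0}|}Y_n,\qquad\kappa=\gamma R^{-(i_0-m+k)},
\]
to the observation with index $i_0$. This changes the coefficients by at most $\gamma\|A\|_R$ in the weighted norm. The new observations $\tilde X_i$, $m\le i<nu$, satisfy
\begin{equation}\label{eq:recover}
	\ex\Big|\frac{1}{\kappa|c_{i_0}|}\sum_ic_i^\top\tilde X_i-Y_n\Big|^2\le\frac{C}{\kappa^2|c_{i_0}|^2}\to0 .
\end{equation}
By \eqref{eq:quarter} and \eqref{eq:recover}, we can fix $n$ such that the modified row has a strong mixing coefficient greater than $1/4-1/k$ at lag $k$.

It remains to realize this row by a filter in $\Nc_R$. For a small $\eta$, let $J_i=[i/n-\eta,i/n+\eta]$, $m\le i<nu$. Let $\psi:[0,1]\to[0,1]$ be continuous and nondecreasing, equal to $i/n$ on $J_i$, and equal to the identity at distance at least $\eta$ from all $J_i$. Let $\varphi_i$ be continuous and supported in $J_i$, with $0\le\varphi_i\le\varphi_i(i/n)=1$. Put
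\[
	a_j'(t)=a_j(\psi(t))+\sum_i\varphi_i(t)\big(\tilde a_{j,i}-a_j(i/n)\big).
\]
For small $\eta$, this filter $A'$ generates the modified row, and $\|A'-A\|_R\le(7R^3+\|A\|_R)\gamma$.

On each $J_i$, the filter $A'$ makes a loop that starts and ends at $A(i/n,\cdot)$. Define a root path of $A'$ on $[s,u]$ as $\min\{r\circ\psi,R\}$ outside the $J_i$. On $J_i$, keep it equal to $R$ if $r(i/n)\ge R$. Otherwise, let it follow an ordered modulus $\mu_p$ of $A'$ that equals $r(i/n)$ at both ends. Root moduli are bounded away from zero uniformly near $A$. So as $\eta\to0$, the integral of the logarithm of this path tends to $\int_s^u\log\min\{r,R\}\diff t<0$. Hence $A'\in\Nc_R$, and density is proved.

The uniform bound in (i) now shows that a filter satisfying \eqref{eq:criterion} has a neighborhood disjoint from $\Nc_R$. So $\Nc_R$ is closed in $\Ac_R$, and it is a Baire space. The coefficient $\alpha(k)$ is a supremum of covariances of continuous $[0,1]$-valued functions of finitely many observations. It is therefore lower semicontinuous in the filter. The sets $\{\alpha(k)>1/4-1/k\}$ are thus open and dense in $\Nc_R$. On their intersection $\alpha(k)=1/4$ for all $k$, since $\alpha(k)$ is nonincreasing. \qed

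%% ====================
\section{Proof of Theorem \ref{thm:smooth}} \label{sec:proof2}
%% ====================

Let $P$ be as in Proposition \ref{prop:factor}, and fix $t\in[0,1]$ and $h\ge1$. Among the radii $1+j/h$, $1\le j\le\nu+1$, there is one, say $\varrho$, at distance at least $1/(2h)$ from every $|\zeta_p(t)|$. The sets $Z_p$ are disjoint and compact. So at a point near $\Tb$, all factors of $P$ but at most one are bounded below by a fixed constant. Hence $|P(t,z)|\ge1/(Ch)$ on $|z|=\varrho$, uniformly in $t$ and $h$. With $W_l=\varrho^{m-l}$, Parseval's identity gives
\begin{equation}\label{eq:hardy}
	\max_{0\le j\le h}|c_{m+j}|\le C\|Wc\|,\qquad \|Wc\|\le Ch\|WP(t,S)c\|.
\end{equation}
If $c$ is supported in $[m,n]$, then $W$ is bounded by a constant on the supports of $P(t,S)c$ and $\Op(P)c$.

\emph{Stationary approximations.} Since $P/\Delta$ is bounded, $\|P(t,S)c\|\le C\|A(t,S)^\top c\|$. By \eqref{eq:hardy}, $|c_{m+h}|\le C(1+h)\|A(t,S)^\top c\|$ for all $h\ge0$. Proposition \ref{prop:beta} applies with $\tau(h)=C\sum_{j\ge h}j\delta(j)$, and it gives the stated bound uniformly in $t$.

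\emph{Part (i).} Let $n$ be large and $c$ supported in $[m,n]$. Proposition \ref{prop:dichotomy}(i) and \eqref{eq:multiple} give
\[
	\|c\|\le Cn\|T_nc\|,\qquad\|\Op(P)c\|\le C\|T_nc\|.
\]
Let $h\le n^{1/3}$ and $t=m/n$. The coefficients of $P$ are Lipschitz continuous. Splitting $c$ at the index $m+\sqrt n$ shows that
\[
	\|W(\Op(P)-P(t,S))c\|\le Cn^{-1/2}\|Wc\|+C2^{-n^{1/6}}\|c\|.
\]
Insert this in \eqref{eq:hardy}. The first term can be absorbed, since $hn^{-1/2}\le n^{-1/6}$, and the second is at most $C\|T_nc\|$. Thus $\max_{0\le j\le h}|c_{m+j}|\le Ch\|T_nc\|$. For $h>n^{1/3}$, we use $\|c\|\le Ch^3\|T_nc\|$ instead. Altogether,
\[
	|(T_nc)_{m-h}|\le\sum_{j\ge h}\delta(j)|c_{m-h+j}|\le C\sum_{j\ge h}j^3\delta(j)\,\|T_nc\|,\qquad h\ge1.
\]
Proposition \ref{prop:beta} yields the bound $C\sum_{j\ge k}j^4\delta(j)$ for all large rows. The remaining rows concern finitely many $k$, and $\beta(k)=0$ whenever the sum vanishes. So they only affect $C$.

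For $B\in\Bc$, extend $\det(AB)$ as a product of extensions. Its zeros near $[0,1]\times\Tb$ are those of $\tilde\Delta$. Hence $AB$ satisfies Assumption \ref{assump:smooth}, and it has an entering root exactly when $A$ has one. This completes (i).

\emph{Part (ii).} The set $\Bc$ is open in a Fr\'echet space, and $\alpha(k)$ is lower semicontinuous in $B$. By Baire's theorem, it suffices to show that $\{B:\alpha(k)>1/4-1/k\}$ is dense for each $k$. We may replace $A$ by $AB$. So it is enough to find, for each $N$, elements of this set arbitrarily close to the identity in $C^N$.

Take $t_0$, $e$ and $c$ from Proposition \ref{prop:dichotomy}(ii) with $M=N+2$, and put $i_0=\lfloor nt_0\rfloor$. The row vector $e^\top A(t_0,z)$ is nonzero for almost every $z\in\Tb$. Its products with matrix Laurent polynomials $H(z)$ are therefore dense among the row vectors in $L^2(\Tb)$. Given $\eta>0$, choose $H$ such that $e^\top A(t_0,\cdot)H$ is within $\eta$ of the first row of $A(0,\cdot)$. Taking real parts of the coefficients, we may assume that $H$ has real coefficients.

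Let $\varphi$ be smooth and supported in $(-1,1)$, with $\varphi(0)=1$. Put
\[
	B_n(t,z)=\mathrm{Id}+n^{-N-1}\varphi(nt-i_0)\,z^{i_0-1}H(z).
\]
For large $n$ this is a causal filter in $\Bc$, and $B_n\to\mathrm{Id}$ in $C^N$. The $n$-th row $(X'_{i,n})$ generated by $AB_n$ differs from $(X_{i,n})$ only at $i=i_0$. Let $Y_n$ be the first coordinate of $X'_{1,n}=X_{1,n}$. Since $n^{N+1}\|T_nc\|\to0$ and $c_{i_0}\to e$,
\[
	\limsup_{n\to\infty}\ \ex\Big|n^{N+1}\sum_{i\ge ns/2}c_i^\top X'_{i,n}-Y_n\Big|^2\le\eta^2 .
\]
The first row of $A(0,\cdot)$ is nonzero, so the limit law of $Y_n$ has a density. As $\eta$ is arbitrary, \eqref{eq:quarter} shows that $AB_n$ has $\alpha(k)>1/4-1/k$ for small $\eta$ and large $n$. \qed

\end{document}
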